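# Sharp Error Estimates for Piecewise Linear Controls in Parabolic Boundary Control with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Neumann boundary control of the heat equation on a bounded Lipschitz domain, with terminal cost, a positive control cost and constant box constraints. The control is piecewise linear in time on $n$ intervals graded with exponent $\gamma$, and the state equation is solved exactly. Let $\sigma=T/n$. For $\gamma\ge6$ we prove the order $\sigma^{3/2}$ for all square integrable data, with no condition on the adjoint state or the active set. For $\gamma\ge4$, the final state and a post-processed control converge with order $\sigma^2$. We also estimate the control error for every $\gamma\ge1$ and every smoothness index $0\le r<\frac32$ of the desired state. For the 1-d problem, these estimates of the control error are exact in the worst case over large balls of data, and no control space of the same dimension, fixed in advance, improves on $\sigma^{3/2}$.

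**Keywords:** *Linear-quadratic optimal control, heat equation, control constraints, graded grids, superconvergence, lower bounds.*

**MSC:** Primary 49M25, secondary 49N10, 65M15, 41A46

## 1. Introduction

Our subject is the time discretization of the control in the problem

$$
(\mathrm P):\quad\begin{cases}\min\ J(u)=\frac12\|y(T,\cdot)-y_d\|_Y^2+\frac\nu2\|u\|_U^2\\ \text{subject to (1.1) and } u\in C=\{u\in U:\ a\le u\le b\ \text{a.e.}\}\end{cases}
$$

for the heat equation

$$
y_t=\Delta y\ \text{ in }(0,T)\times\Omega,\qquad \partial_ny=\chi_\Gamma u\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0,\cdot)=y^o. \tag{1.1}
$$

Here $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain and $\Gamma\subset\partial\Omega$ has positive surface measure. We put $Y=L^2(\Omega)$ and $U=L^2((0,T)\times\Gamma)$, and assume $y^o,y_d\in Y$, $\nu>0$ and $-\infty<a<b<\infty$. The choice $\Omega=(0,1)$, $\Gamma=\{1\}$, with the counting measure on $\Gamma$, is called the *model case*.

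For $\gamma\ge1$ and $n\ge2$ we use the grid

$$
t_i=T-T\Big(1-\frac in\Big)^\gamma\quad(i=0,\dots,n),\qquad \sigma=\frac Tn .
$$

The space $U_\sigma$ consists of the continuous functions of $t$ with values in $L^2(\Gamma)$ that are affine between the nodes. Replacing $C$ by $C_\sigma=C\cap U_\sigma$ gives problem $(\mathrm P_\sigma)$. Neither the state nor the space variable is discretized. The solutions of (P) and $(\mathrm P_\sigma)$ are denoted by $\bar u$ and $u_\sigma$.

Piecewise constant controls for parabolic problems were analysed by Malanowski [6]. For piecewise linear controls, Rösch [11] obtained the order $\frac32$ when the optimal control and adjoint state are Lipschitz continuous and piecewise $C^2$. This regularity generally fails for (P), since the optimal adjoint state $\bar p$ is singular at $t=T$.

The closest earlier work is Rösch [10]. It treats the model case with $y_d\in H^2(0,1)$ and proves $\|\bar u-u_\sigma\|_U\le c\sigma^{3/2}$ in two situations:

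$$
\gamma=1\quad\text{and}\quad-\bar p(T,1)/\nu\notin[a,b], \tag{1.2}
$$

$$
\gamma=4\quad\text{and}\quad-\bar p(T,1)/\nu\notin\{a,b\}. \tag{1.3}
$$

The constant depends on properties of the unknown solution, among them the number of its switching points.

Higher orders are known for approximations that are obtained by pointwise projection of an adjoint state. We refer to Hinze [5], Meyer and Rösch [8], and Rösch and Simon [12] for elliptic problems. For parabolic problems, see Meidner and Vexler [7], von Daniels, Hinze and Vierling [3], and Springer and Vexler [14]. These three papers also discretize the state. They deal with regular data and a tracking term distributed in time, so the terminal singularity of (P) is absent.

We improve the results of [10] in three respects.

1. For $\gamma\ge6$, the order $\frac32$ holds for all $L^2$ data, in every dimension and without any condition on $\bar p$. On the grid $\gamma=4$ of [10], it suffices that $y_d\in H^{1/4}(\Omega)$. The constant has the form $c/\nu$, with $c$ uniform on bounded sets of data and for bounded $\nu$.
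2. For $\gamma\ge4$ and all $L^2$ data, the final state and a post-processed control converge with order $2$.
3. In the model case, we find the exact worst-case order of $\|\bar u-u_\sigma\|_U$ for every $\gamma\ge1$ and for targets in $H^r$, $0\le r<\frac32$. For $L^2$ targets it is $\sigma^{1/2}\log n$ on uniform grids and $\sigma^{5/4}$ for $\gamma=4$.

The exponent $\frac32$ for $\|\bar u-u_\sigma\|_U$ is not raised. We prove that, in the model case, no space of dimension $n+1$ can raise it uniformly in the data.

The main difficulty is that a bound on the data does not bound the number of switching points. We show that many switchings on one time scale force a small slope of the adjoint state. The total error on that scale then grows only logarithmically with the size of the adjoint state. This is combined with a pointwise estimate for the projection onto $C_\sigma$, which replaces the comparison function of Casas and Tröltzsch [1] used in [10].

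Section 2 recalls the optimality conditions and states the theorems. The tools are collected in Section 3, and the upper bounds are proved in Section 4. Section 5 constructs the examples that give the lower bounds.

## 2. Optimality conditions

Let $S:U\to Y$ be the bounded linear operator that maps $u$ to $y(T,\cdot)$ for $y^o=0$. The adjoint state of a state $y$ solves

$$
-p_t=\Delta p,\qquad\partial_np=0,\qquad p(T,\cdot)=y(T,\cdot)-y_d .
$$

Its trace on $(0,T)\times\Gamma$ equals $S^*(y(T,\cdot)-y_d)$ and is also denoted by $p$. We write $\bar y,\bar p$ and $y_\sigma,p_\sigma$ for the states and adjoint states of $\bar u$ and $u_\sigma$. Let $\Pi(\xi)=\min\{b,\max\{a,\xi\}\}$. The following facts are standard, see [15, Chapter 3].

**Lemma 2.1.** *Both problems have unique solutions. These are characterized by $\bar u=\Pi(-\bar p/\nu)$ and by*

$$
u_\sigma\in C_\sigma,\qquad(p_\sigma+\nu u_\sigma,u-u_\sigma)_U\ge0\quad\text{for all }u\in C_\sigma. \tag{2.1}
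$$

Let $(\varphi_l)_{l\ge0}$ be an orthonormal eigenbasis of the Neumann operator $-\Delta$, with eigenvalues $\lambda_l$. We put

$$
\mu_l=1+\lambda_l,\qquad\zeta_l=(\zeta,\varphi_l)_Y,\qquad\|\zeta\|_\alpha^2=\sum_l\mu_l^\alpha\zeta_l^2 .
$$

The norm $\|\cdot\|_r$ is equivalent to that of $H^r(\Omega)$ for $0\le r\le1$, and in the model case for $0\le r<\frac32$.

**Assumption $(\mathrm A_r)$:** We have $0\le r<\frac32$ and $\|y^o\|_Y+\|y_d\|_r\le R$.

For $r=0$ this only fixes a bound for the data. We also fix an arbitrary $\nu_0$ and let $0<\nu\le\nu_0$. Generic positive constants $c$ depend only on $\Omega,\Gamma,T,a,b,r,\gamma,R$ and $\nu_0$. Constants $c_\nu$ may depend on $\nu$ as well. The symbol $\asymp$ denotes two-sided bounds with constants $c$.

**Theorem 2.1.** *If $(\mathrm A_r)$ holds and $\gamma\ge\frac6{1+2r}$, then*

$$
\|\bar u-u_\sigma\|_U\le\frac c\nu\,\sigma^{3/2}. \tag{2.2}
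$$

Following [8], we define the post-processed control $\tilde u_\sigma=\Pi(-p_\sigma/\nu)$.

**Theorem 2.2.** *If $(\mathrm A_r)$ holds and $\gamma\ge\frac4{1+r}$, then*

$$
\|\bar y(T,\cdot)-y_\sigma(T,\cdot)\|_Y+\|\bar u-\tilde u_\sigma\|_U+\|\bar u-u_\sigma\|_{L^1((0,T)\times\Gamma)}\le c_\nu\,\sigma^2. \tag{2.3}
$$

For arbitrary gradings we introduce

$$
\Phi(n)=\begin{cases}
\sigma^{3/2}&\text{if }\gamma\ge\frac6{1+2r},\\[2pt]
\sigma^{\gamma(1+2r)/4}&\text{if }1\le\gamma<\frac6{1+2r},\ r\ge\frac12,\\[2pt]
\sigma^{\gamma(5-2r)/(8+2\gamma(1-2r))}&\text{if }1<\gamma<\frac6{1+2r},\ r<\frac12,\\[2pt]
\sigma^{1/2}\log n&\text{if }\gamma=1,\ r<\frac12 .
\end{cases}
$$

**Theorem 2.3.** *If $(\mathrm A_r)$ holds, then $\|\bar u-u_\sigma\|_U\le c_\nu\Phi(n)$ for every $\gamma\ge1$.*

**Theorem 2.4.** *Let $(\mathrm A_0)$ hold, and let $\bar u$ be independent of $t$ on $(T-\delta,T)\times\Gamma$ for some $\delta>0$. Then (2.2) and (2.3) hold for every $\gamma\ge1$, with constants that also depend on $\delta$.*

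Theorem 2.1 contains the result of [10] under (1.3), and Theorem 2.4 contains the one under (1.2). The last theorem shows that the estimates are sharp.

**Theorem 2.5.** *Consider the model case with $0\le r<\frac32$ and $\gamma\ge1$. Let $R$ and $n$ be sufficiently large.*

*(i) There are data satisfying $(\mathrm A_r)$ with $\|\bar u-u_\sigma\|_U\ge c\,\Phi(n)$.*

*(ii) For every subspace $W\subset U$ of dimension at most $n+1$, there are data satisfying $(\mathrm A_r)$, $\|y_d\|_{H^2(0,1)}\le c$ and $-\bar p(T,1)/\nu<a$ with*

$$
\inf_{u\in W}\|\bar u-u\|_U\ge c\,\frac{\sigma^{3/2}}{\nu+\sigma}.
$$

*(iii) There are data satisfying $(\mathrm A_r)$ with $\|\bar y(T,\cdot)-y_\sigma(T,\cdot)\|_Y\ge c_\nu\sigma^2$.*

The data in Theorem 2.5 depend on $n$. By (i), the threshold $\frac6{1+2r}$ cannot be lowered. By (ii), the factor $1/\nu$ in (2.2) is sharp for $\nu\ge\sigma$. Part (ii) does not conflict with (2.3), since $\tilde u_\sigma$ is not confined to a fixed space of dimension $n+1$.

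## 3. Auxiliary results

From now on, controls are regarded as functions of $s=T-t$. The nodes become $s_i=T(i/n)^\gamma$, and $e_i$ is the hat function at $s_i$. The adjoint operator is given by $S^*\zeta=q_\zeta$, where

$$
q_\zeta(s)=\sum_le^{-\lambda_ls}\zeta_l\,\varphi_l|_\Gamma .
$$

The series converges in $H^1(\Omega)$, locally uniformly for $\operatorname{Re}s>0$. Hence $q_\zeta$ is holomorphic with values in $L^2(\Gamma)$. The norm of this space is written $\|\cdot\|_\Gamma$.

**Lemma 3.1.** *Let $m\in\{0,1\}$, $\alpha\in\{0,r,-r\}$ and $\alpha\le2m$. For $0<\tau\le T$ and $\operatorname{Re}s\ge\tau$ we have*

$$
\|q_\zeta^{(m)}(s)\|_\Gamma^2\le c\,\tau^{\alpha-2m-\frac12}\sum_l(\tau\mu_l)^{2m-\alpha}e^{-\tau\mu_l}\mu_l^\alpha\zeta_l^2\le c\,\tau^{\alpha-2m-\frac12}\|\zeta\|_\alpha^2. \tag{3.1}
$$

*Moreover, $\|Su\|_r\le c$ for all $u\in C$. Under $(\mathrm A_r)$, the residual $z=\bar y(T,\cdot)-y_d$ satisfies $\|z\|_r\le c$.*

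**Proof.** We use the trace inequality

$$
\|v\|_\Gamma^2\le c\big(\tau^{-1/2}\|v\|_Y^2+\tau^{1/2}\|\nabla v\|_Y^2\big),\qquad0<\tau\le T,
$$

see [4, Theorem 1.5.1.10]. It bounds the left side of (3.1) by

$$
c\,\tau^{-1/2}\sum_l(1+\tau\mu_l)\mu_l^{2m}e^{-2\lambda_l\tau}\zeta_l^2 .
$$

Since $(1+\tau\mu_l)e^{-2\lambda_l\tau}\le e^{2T}e^{-\tau\mu_l}$, estimate (3.1) follows. For $u\in C$ we obtain

$$
|(Su,\zeta)_Y|\le c\int_0^T\|q_\zeta(s)\|_\Gamma\,ds\le c\|\zeta\|_{-r}\int_0^Ts^{-\frac14-\frac r2}\,ds\le c\|\zeta\|_{-r}.
$$

Thus $\|Su\|_r\le c$. The contribution of $y^o$ to $z$ has the coefficients $e^{-\lambda_lT}y_l^o$, so it is bounded in the same norm. ∎

Next, we group the nodes. Let $\omega_i=\operatorname{supp}e_i\cap(0,T]$ and $K=\lfloor\log_2n\rfloor$. For $0\le k\le K$ we put

$$
\tau_k=T(2^k/n)^\gamma,\qquad h_k=2^{-k}\tau_k,
$$

and we define the blocks

$$
B_0=\{0,1\},\qquad B_k=\{i\le n:\ 2^k\le i<2^{k+1}\}\quad(k\ge1).
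$$

Then $|\omega_i|\le ch_k$ for $i\in B_k$. If $k\ge1$, these sets $\omega_i$ lie in $I_k=[2^{-\gamma}\tau_k,2^\gamma\tau_k]$. Let $D_k\subset\mathbb C$ be the closed disc with centre $2^\gamma\tau_k$ and radius $(2^\gamma-2^{-\gamma-1})\tau_k$. It contains $I_k$ in its interior.

**Lemma 3.2.** *Let $\alpha\in\{0,r\}$ and $\|\zeta\|_\alpha<\infty$. For almost all $x\in\Gamma$, the function $q_\zeta(\cdot,x)$ is holomorphic for $\operatorname{Re}s>0$. There are $M_1,\dots,M_K\in L^2(\Gamma)$ with*

$$
|q_\zeta'(\cdot,x)|\le M_k(x)\ \text{ on }D_k,\qquad\sum_{k=1}^K\tau_k^{\frac52-\alpha}\|M_k\|_\Gamma^2\le c\|\zeta\|_\alpha^2. \tag{3.2}
$$

*The functions $Q_k(x)=\max_{i\in B_k}\int_{\omega_i}|q_\zeta(s,x)|\,ds$ satisfy*

$$
\sum_{k=0}^K\tau_k^{1/2}h_k^{-2}\|Q_k\|_\Gamma^2\le c\|\zeta\|_Y^2. \tag{3.3}
$$

**Proof.** Let $a_j\in L^2(\Gamma)$ be the Taylor coefficients of $q_\zeta'$ at the centre of $D_k$, and let $\rho$ be the radius of $D_k$. We put $M_k=\sum_j|a_j|\rho^j$. Cauchy's estimates on the concentric circle of radius $\rho+2^{-\gamma-2}\tau_k$ give

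$$
\|M_k\|_\Gamma\le c\sup\{\|q_\zeta'(s)\|_\Gamma:\ \operatorname{Re}s\ge2^{-\gamma-2}\tau_k\}.
$$

In particular, the Taylor series converges uniformly on $D_k$ for almost all $x$. The same argument for $q_\zeta$, on countably many discs covering the half plane, provides the holomorphic representative.

The sequence $(\tau_k)$ is geometric and $\alpha<2$. Therefore $\sum_k(\tau_k\mu)^{2-\alpha}e^{-\tau_k\mu}\le c$ uniformly in $\mu>0$. The first inequality of (3.1) now implies (3.2).

For (3.3) we take $\alpha=0$. By (3.1), $\|Q_0\|_\Gamma\le c\tau_0^{3/4}\|\zeta\|_Y$. Let $k\ge1$, $i\in B_k$ and $s\in\omega_i$. The intervals $I_k,\dots,I_K$ cover $[s,T]$, so

$$
|q_\zeta(s,x)|\le|q_\zeta(T,x)|+c\sum_{l\ge k}\tau_lM_l(x).
$$

Consequently,

$$
\tau_k^{1/4}h_k^{-1}\|Q_k\|_\Gamma\le c\,\tau_k^{1/4}\|\zeta\|_Y+c\sum_{l\ge k}2^{-\gamma(l-k)/4}\,\tau_l^{5/4}\|M_l\|_\Gamma .
$$

Young's convolution inequality and (3.2) give (3.3). ∎

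The next two lemmas concern scalar functions. Let $f\in L^2(0,T)$ be continuous on $(0,T]$, and put $g=\Pi f$. Let $v=\sum v_ie_i$, where $v_i=g(s_i)$ for $i\ge1$ and $v_0=v_1$. We define

$$
\eta_i=\begin{cases}\sup_{\omega_i}|g-v|&\text{if }f(\omega_i)\subset[a,b],\\ \operatorname{osc}_{\omega_i}g&\text{otherwise.}\end{cases}
$$

On $\omega_i$, the function $v$ takes only values in $g(\omega_i)$. Hence

$$
\sup_{\omega_i}|g-v|\le\eta_i\le\operatorname{osc}_{\omega_i}g\le b-a. \tag{3.4}
$$

The following lemma is a constrained version of the classical exponential decay of the $L^2$ projection onto linear splines, see Ciesielski [2]. Maximum norm estimates for piecewise linear controls in elliptic problems can be found in [9].

**Lemma 3.3.** *Let $w=\sum w_ie_i$ be the best approximation of $f$ in $L^2(0,T)$ subject to $a\le w_i\le b$. Then*

$$
\sup_{\omega_i}|g-w|\le7\sum_{j=0}^n2^{-|i-j|}\eta_j .
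$$

**Proof.** Put $d_i=w_i-v_i$ and $\rho_i=(f-v,e_i)/(e_i,e_i)$. Minimizing with respect to the single variable $w_i$ gives

$$
w_i=\Pi\big(v_i+\rho_i-\alpha_id_{i-1}-\alpha_i'd_{i+1}\big).
$$

Here $\alpha_i=(e_{i-1},e_i)/(e_i,e_i)$ and $\alpha_i'=(e_{i+1},e_i)/(e_i,e_i)$, and terms with an index outside $\{0,\dots,n\}$ are omitted. These numbers are nonnegative, and $\alpha_i+\alpha_i'=\frac12$.

We claim that $|\Pi(v_i+\rho_i)-v_i|\le\frac32\eta_i$. Note that $\int e_i=\frac32(e_i,e_i)$. If $f(\omega_i)\subset[a,b]$, then $|\rho_i|\le\frac32\eta_i$, which proves the claim.

Otherwise $\eta_i=\operatorname{osc}_{\omega_i}g$. If $g$ attains the value $b$ on $\omega_i$, then $\Pi(v_i+\rho_i)-v_i\le b-v_i\le\eta_i$. If it does not, then $f\le g$ on $\omega_i$, and $\rho_i\le\frac32\eta_i$ by (3.4). This gives the upper bound in both cases. The lower bound is symmetric.

Since $\Pi$ has Lipschitz constant $1$, we find

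$$
|d_i|\le\tfrac32\eta_i+\tfrac12\max_{|j-i|\le1}|d_j| .
$$

Iteration yields

$$
|d_i|\le\tfrac32\sum_{m\ge0}2^{-m}\max_{|j-i|\le m}\eta_j\le3\sum_j2^{-|i-j|}\eta_j .
$$

Finally, $|g-w|\le\eta_i+\max_{|j-i|\le1}|d_j|$ on $\omega_i$. ∎

The next lemma replaces all assumptions on the active set.

**Lemma 3.4.** *Let $k\ge1$. Suppose that $f$ is holomorphic near $D_k$, real on the real axis, and satisfies $|f'|\le M$ on $D_k$. Then*

$$
\sum_{i\in B_k}\eta_i\le c\log(1+h_kM),
$$

*where $c$ depends only on $\gamma$ and $b-a$.*

**Proof.** We recall the classical count of zeros. Let $F$ be holomorphic in an open disc with $|F|\le M$. Let $I$ be a compact subset of the disc with $\max_I|F|\ge m>0$. If $F$ has $Z$ zeros in $I$, division by the corresponding Blaschke factors gives $m\le M\vartheta^Z$. Here $\vartheta<1$ depends only on the position of $I$ relative to the disc. Thus $Z\le c\log(M/m)$. The pairs $(D_k,I_k)$ are all similar, so the constant does not depend on $k$.

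Let $m=\max_{I_k}|f'|$. We may assume $m>0$, and we put $L=1+\log(M/m)$. The derivative $f'$ has at most $cL$ zeros in $I_k$. Hence $I_k$ splits into at most $cL$ intervals on which $f$ is strictly monotone. On each of them, $g$ varies by at most $b-a$. By (3.4),

$$
\sum_{i\in B_k}\eta_i\le2\operatorname{Var}_{I_k}g\le cL. \tag{3.5}
$$

We need a second bound. The function $f$ takes the values $a$ and $b$ at no more than $cL$ points of $I_k$. Each such point lies in at most three sets $\omega_i$, and for these sets $\eta_i\le ch_km$. On every other $\omega_i$, either $g$ is constant and $\eta_i=0$, or $g=f$ and $\eta_i\le|\omega_i|\operatorname{osc}_{\omega_i}f'$. Therefore

$$
\sum_{i\in B_k}\eta_i\le ch_k\big(mL+\operatorname{Var}_{I_k}f'\big). \tag{3.6}
$$

We show that $\operatorname{Var}_{I_k}f'\le cmL$. This is clear if $|f''|\le m/\tau_k$ on $I_k$. Otherwise we count the zeros of $f''$, using the concentric disc of radius $(2^\gamma-\frac342^{-\gamma})\tau_k$. On this disc $|f''|\le cM/\tau_k$, so $f''$ has at most $cL$ zeros in $I_k$. Thus $f'$ has at most $cL$ intervals of monotonicity, and each contributes at most $2m$ to the variation.

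Put $\xi=h_km$ and $X=h_kM$. Then (3.5) and (3.6) give

$$
\sum_{i\in B_k}\eta_i\le c\min\{1,\xi\}\big(1+\log(X/\xi)\big).
$$

On $(0,X]$, the right side is largest at $\xi=\min\{1,X\}$. Its value there is $cX$ for $X\le1$ and $c(1+\log X)$ for $X\ge1$. Both are bounded by a multiple of $\log(1+X)$. ∎

## 4. Error estimates

Let $(\mathrm A_r)$ hold. We put $f=-\bar p/\nu=-q_z/\nu$, so that $\bar u=\Pi f$. Let $w$ be the projection of $f$ onto $C_\sigma$ in $U$. The norm and the constraints decouple with respect to $x$. Hence, for almost all $x\in\Gamma$, the function $w(\cdot,x)$ is the best approximation of $f(\cdot,x)$ considered in Lemma 3.3.

We first show that $u_\sigma$ is close to $w$. Comparisons of this kind go back to the superconvergence analysis in [8].

**Lemma 4.1.** *We have*

$$
2\nu\|u_\sigma-w\|_U^2+\|S(\bar u-u_\sigma)\|_Y^2\le\|S(\bar u-w)\|_Y^2 .
$$

**Proof.** By the definition of $w$, we have $(\bar p+\nu w,u_\sigma-w)_U\ge0$. Adding (2.1) with $u=w$, we get

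$$
\nu\|u_\sigma-w\|_U^2\le(\bar p-p_\sigma,u_\sigma-w)_U=\big(S(\bar u-u_\sigma),S(u_\sigma-w)\big)_Y .
$$

Twice the right side equals $\|S(\bar u-w)\|_Y^2-\|S(\bar u-u_\sigma)\|_Y^2-\|S(u_\sigma-w)\|_Y^2$. ∎

It remains to estimate $\bar u-w$. We introduce

$$
\beta=\frac{1-2r}4\in\Big(-\frac12,\frac14\Big],\qquad\kappa_k=2^{-k}\tau_k^{-\beta}.
$$

**Lemma 4.2.** *There are numbers $\varepsilon_k\ge0$ with $\sum_{k=0}^K\varepsilon_k^2\le c$ such that, with $N_k=\nu^{-1}\kappa_k\varepsilon_k$,*

$$
\|\bar u-w\|_U^2\le c\sum_kh_k\log(1+N_k^2), \tag{4.1}
$$

$$
\|S(\bar u-w)\|_Y^2\le c\sum_kh_k^2\tau_k^{-1/2}\min\{N_k,N_k^2\}, \tag{4.2}
$$

$$
\|\bar u-w\|_{L^1}\le c\sum_kh_kN_k. \tag{4.3}
$$

*Under the assumption of Theorem 2.4, one can take $\varepsilon_k=0$ whenever $2^\gamma\tau_k<\delta$.*

**Proof.** Let $\eta_i(x)$ be the quantities associated with $f(\cdot,x)$. We construct functions $X_k\ge0$ on $\Gamma$ with

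$$
\sum_{i\in B_k}\eta_i(x)\le c\log(1+X_k(x)),\qquad\|X_k\|_\Gamma=N_k. \tag{4.4}
$$

For $k\ge1$ we take $X_k=\nu^{-1}h_kM_k$, with $M_k$ from Lemma 3.2 for $\zeta=z$ and $\alpha=r$. Lemma 3.4 gives (4.4) with $\varepsilon_k=\tau_k^{1+\beta}\|M_k\|_\Gamma$. Since $2+2\beta=\frac52-r$, estimate (3.2) bounds $\sum_{k\ge1}\varepsilon_k^2$.

For $k=0$ we distinguish two cases.

- If $\beta\ge0$, take $X_0=\nu^{-1}\tau_0^{-\beta}$. This constant is bounded away from zero, so (4.4) follows from $\eta_i\le b-a$.
- If $\beta<0$, take $X_0=\int_0^{s_2}|f'(s,\cdot)|\,ds$. Then $\eta_0,\eta_1\le\min\{b-a,X_0\}$, and $\|X_0\|_\Gamma\le c\nu^{-1}\tau_0^{-\beta}$ by (3.1).

In both cases $\varepsilon_0\le c$. Under the assumption of Theorem 2.4, all $\eta_i$ with $i\in B_k$ vanish if $2^\gamma\tau_k<\delta$. For these $k$ we take $X_k=0$.

From (4.4) and $\eta_i\le b-a$ we also obtain

$$
\sum_{i\in B_k}\eta_i^2\le c\log(1+X_k)\min\{1,\log(1+X_k)\}\le c\log(1+X_k^2).
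$$

Let $E_i(x)=\sup_{\omega_i}|\bar u(\cdot,x)-w(\cdot,x)|$ and $m\in\{1,2\}$. Lemma 3.3 and the Cauchy–Schwarz inequality give $E_i^m\le c\sum_j2^{-|i-j|}\eta_j^m$. If $i\in B_k$, $j\in B_l$ and $|k-l|\ge2$, then $|i-j|\ge2^{|k-l|-1}$. Hence

$$
\sum_{i\in B_k}2^{-|i-j|}\le c\,2^{-(\gamma+1)|k-l|}\qquad\text{for all }k,\ l\text{ and }j\in B_l .
$$

It follows that

$$
\sum_{i\in B_k}E_i^m\le c\sum_l2^{-(\gamma+1)|k-l|}\log(1+X_l^m). \tag{4.5}
$$

The weights $h_k$ and $h_k\tau_k^{-1/4}$ change by a factor of at most $2^\gamma$ from one block to the next. We multiply (4.5) by $h_k$, sum over $k$ and integrate over $\Gamma$. For $m=1$ this gives (4.3). For $m=2$ it gives (4.1), because Jensen's inequality implies $\int_\Gamma\log(1+X_k^2)\le c\log(1+N_k^2)$.

For (4.2), let $\zeta\in Y$ and let $Q_k$ be as in Lemma 3.2. Then

$$
|(S(\bar u-w),\zeta)_Y|=|(\bar u-w,q_\zeta)_U|\le\sum_k\|Q_k\|_\Gamma\,\Big\|\sum_{i\in B_k}E_i\Big\|_\Gamma .
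$$

We apply the Cauchy–Schwarz inequality with (3.3), and then (4.5) with Young's convolution inequality. This yields

$$
\|S(\bar u-w)\|_Y^2\le c\sum_kh_k^2\tau_k^{-1/2}\,\|\log(1+X_k)\|_\Gamma^2 .
$$

Since $\log^2(1+X)\le\min\{X,X^2\}$, estimate (4.2) follows. ∎

Below we use $2^{-k}\asymp\sigma\tau_k^{-1/\gamma}$ and the fact that $\sum_k\tau_k^\theta\le c$ for each fixed $\theta>0$.

**Proof of Theorem 2.1.** The condition on $\gamma$ is equivalent to $3/\gamma\le1-2\beta$. We have

$$
h_k\kappa_k^2\asymp\sigma^3\tau_k^{1-2\beta-3/\gamma},\qquad h_k^2\tau_k^{-1/2}\kappa_k\asymp\sigma^3\tau_k^{\frac32-\beta-3/\gamma}. \tag{4.6}
$$

The first exponent of $\tau_k$ is nonnegative. Thus (4.1) and $\sum\varepsilon_k^2\le c$ give $\|\bar u-w\|_U^2\le c\nu^{-2}\sigma^3$.

The second exponent is at least $\frac12+\beta>0$. Using the first entry of the minimum in (4.2), we get $\|S(\bar u-w)\|_Y^2\le c\nu^{-1}\sigma^3$. Lemma 4.1 implies $\|u_\sigma-w\|_U^2\le c\nu^{-2}\sigma^3$, and (2.2) follows. ∎

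**Proof of Theorem 2.2.** Now $2/\gamma\le\frac34-\beta$, and

$$
h_k\tau_k^{-1/4}\kappa_k\asymp\sigma^2\tau_k^{\frac34-\beta-2/\gamma},\qquad h_k\kappa_k\asymp\sigma^2\tau_k^{1-\beta-2/\gamma}. \tag{4.7}
$$

The first exponent is nonnegative and the second is positive. We use the second entry of the minimum in (4.2), together with (4.3), and find

$$
\|S(\bar u-w)\|_Y+\|\bar u-w\|_{L^1}\le c\nu^{-1}\sigma^2 .
$$

By Lemma 4.1, both $\|S(\bar u-u_\sigma)\|_Y$ and $\|u_\sigma-w\|_U$ are at most $c_\nu\sigma^2$. This settles the first and third terms of (2.3). For the second term we note that

$$
\|\bar u-\tilde u_\sigma\|_U\le\nu^{-1}\|S^*S(\bar u-u_\sigma)\|_U\le c_\nu\sigma^2 .\qquad∎
$$

**Proof of Theorem 2.3.** By Theorem 2.1 we may assume $3/\gamma>1-2\beta$. Then $h_k\kappa_k^2$ decreases geometrically in $k$. Lemma 4.1, the boundedness of $S$ and (4.1) give

$$
\|\bar u-u_\sigma\|_U^2\le c_\nu\|\bar u-w\|_U^2\le c_\nu\sum_kh_k\log(1+\kappa_k^2).
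$$

If $r\ge\frac12$, we bound the sum by

$$
c\,h_0\kappa_0^2=c\,\tau_0^{1-2\beta}\asymp\sigma^{\gamma(1+2r)/2}.
$$

If $r<\frac12$, then $\beta>0$. We put $k_*=\big\lfloor\frac{\gamma\beta}{1+\gamma\beta}\log_2n\big\rfloor$ and find

$$
\kappa_k\asymp2^{(k_*-k)(1+\gamma\beta)},\qquad h_{k_*}\asymp\sigma^{\frac{\gamma(1+\beta)}{1+\gamma\beta}}=\sigma^{\frac{\gamma(5-2r)}{4+\gamma(1-2r)}}. \tag{4.8}
$$

The terms with $k\ge k_*$ contribute at most $c\,h_{k_*}\kappa_{k_*}^2\le c\,h_{k_*}$. The other terms contribute at most

$$
c\,h_{k_*}\sum_{j=1}^{k_*}j\,2^{-j(\gamma-1)}.
$$

The last sum is bounded for $\gamma>1$, and it is at most $c\log^2n$ for $\gamma=1$. ∎

**Proof of Theorem 2.4.** By Lemma 4.2, only the blocks with $\tau_k\ge2^{-\gamma}\delta$ contribute. Their number and all powers of $\tau_k$ in (4.6) and (4.7) are bounded in terms of $\delta$. The proofs of Theorems 2.1 and 2.2 therefore apply for every $\gamma\ge1$. ∎

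**Remark.** For the model case with $y_d\in H^2(0,1)$ and $\gamma=1$, the order $\sigma^{1-\varepsilon}$ is stated in [10]. The loss $\varepsilon$ can be removed. Two integrations by parts show that the coefficients of $y_d$ are $O(l^{-2})$. The same holds for $\bar y(T,\cdot)$, since $\bar u$ is bounded. Hence $|q_z'(s)|\le c(\operatorname{Re}s)^{-1/2}$, with $c$ depending on $\|y_d\|_{H^2}$. The proof of (4.1) then applies with $\beta=-\frac12$ and bounded $\varepsilon_k$. Since $\sum_k8^{-k}\tau_k^2\le c\sigma^2$, we obtain $\|\bar u-u_\sigma\|_U\le c_\nu\sigma$.

## 5. Examples

The four examples of this section prove Theorem 2.5. We work in the model case, where $\lambda_l=l^2\pi^2$, $\varphi_0=1$ and $\varphi_l=\sqrt2\cos l\pi x$ for $l\ge1$. We take $y^o=0$. The constants in this section do not depend on $R$.

Given $f(s)=\sum_lf_le^{-\lambda_ls}$ with $\sum\mu_l^rf_l^2\le c$, we define

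$$
z=-\nu\sum_lf_l\frac{\varphi_l}{\varphi_l(1)},\qquad\bar u=\Pi f,\qquad y_d=S\bar u-z. \tag{5.1}
$$

Then $f=-q_z/\nu$, so $\bar u$ is optimal by Lemma 2.1. Lemma 3.1 gives $\|y_d\|_r\le c$. Thus $(\mathrm A_r)$ holds for large $R$.

We also need an elementary inequality. Suppose that $\bar u$ is constant on $(s_*-\delta,s_*)$ and that $\bar u'\ge L>0$ on $(s_*,s_*+\delta)$. If $u$ is affine on $(s_*-\delta,s_*+\delta)$, then

$$
\|\bar u-u\|_U^2\ge L^2\delta^3/24. \tag{5.2}
$$

Indeed, the function $\xi\mapsto(\bar u-u)(s_*+\xi)+(\bar u-u)(s_*-\xi)$ has derivative at least $L$ on $(0,\delta)$. Its squared $L^2(0,\delta)$ norm is therefore at least $L^2\delta^3/12$.

**Example 5.1.** We place one switching point in a prescribed interval. Let $i=2^k$. The interval $[s_{i-1},s_i]$ has length $h\ge h_k$ and midpoint $s_*\asymp\tau_k$. Put $m=\lceil s_*^{-1/2}\rceil$ and

$$
g_1(s)=\sum_{l=m}^{2m-1}e^{-\lambda_ls},\qquad g_2(s)=\sum_{l=3m}^{4m-1}e^{-\lambda_ls},\qquad G=\frac{g_1}{g_1(s_*)}-\frac{g_2}{g_2(s_*)} .
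$$

We have $m^2s_*\asymp1$ and $g_1(s_*)\asymp g_2(s_*)\asymp m$. Hence $G(s_*)=0$ and $|G''|\le cm^4$ for $s\ge0$. The number $G'(s_*)$ is the difference of weighted means of the two groups of eigenvalues, so

$$
5\pi^2m^2\le G'(s_*)\le16\pi^2m^2 .
$$

We choose

$$
f=a+AG,\qquad A=\min\{m^{2\beta},(hm^2)^{-1}\}.
$$

Then $\sum\mu_l^rf_l^2\le a^2+cA^2m^{2r-1}\le c$.

Let $\delta=c_0h$ with a sufficiently small constant $c_0\le\frac12$. Since $hm^2\le c$, we have $f'\asymp Am^2$ and $f\le b$ on $[s_*-\delta,s_*+\delta]$. Inequality (5.2) gives

$$
\|\bar u-u_\sigma\|_U^2\ge cA^2m^4h^3\ge c\,h_k\min\{1,\kappa_k\}^2 .
$$

We take $k=K$, $k=0$ and $k=k_*$, respectively, in the first three cases of the definition of $\Phi$. By (4.6) and (4.8), the right side is then at least $c\,\Phi(n)^2$. This proves (i) in these cases.

**Example 5.2.** For $\gamma=1$ and $r<\frac12$, we construct a control with at least $c\log^2n$ unresolved switchings. Put $\epsilon=\beta/3$ and $\Lambda=\frac{2\epsilon}\pi\log\frac1\sigma$. Let $f_0=0$ and

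$$
f_l=\sigma^{\frac12-\beta}\cos(2\Lambda\log l)\,e^{-\lambda_l\sigma}\qquad(l\ge1).
$$

Then $\sum\mu_l^rf_l^2\le c\,\sigma^{1-2\beta-r-\frac12}=c$. With $\theta=s+\sigma$ and $F(\xi)=\xi^{2\mathrm i\Lambda}e^{-\pi^2\theta\xi^2}$, we have

$$
f(s)=\sigma^{\frac12-\beta}\operatorname{Re}\sum_{l\ge1}F(l).
$$

The sum differs from $\int_0^\infty F$ by at most $1+\int_1^\infty|F'|\le c\log^2n$. The integral equals $Z\theta^{-\frac12-\mathrm i\Lambda}$, where $Z$ does not depend on $\theta$. The formula for the modulus of Euler's gamma function at $\frac12+\mathrm i\Lambda$ gives

$$
|Z|=(4\pi\cosh\pi\Lambda)^{-1/2}\ge c\,\sigma^\epsilon .
$$

Therefore, uniformly for $s\ge0$ as $n\to\infty$,

$$
f(s)=\sigma^{\frac12-\beta}|Z|\,\theta^{-1/2}\cos(\Lambda\log\theta-\arg Z)+o(1).
$$

For large $n$, the cosine has at least $c\log^2n$ zeros $\theta_*$ in $[\sigma^{1-\epsilon/2},\sigma^{1-\epsilon}]$. Their mutual distances exceed $\sigma$.

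Fix one of them, put $s_*=\theta_*-\sigma$, and let $\sigma/8\le\xi\le\sigma/4$. At the points $\theta_*\pm\xi$, the phase differs from its value at $\theta_*$ by an amount between $c\sigma^\epsilon$ and $o(1)$. So the leading term of $f$ has opposite signs at $s_*\pm\xi$. Its modulus there is at least $c\sigma^{5\epsilon/2-\beta}=c\sigma^{-\beta/6}$, which tends to infinity. For large $n$ we conclude that

$$
|\bar u(s_*+\xi)-\bar u(s_*-\xi)|=b-a .
$$

On the other hand, $u_\sigma$ has Lipschitz constant at most $(b-a)/\sigma$. The corresponding difference for $u_\sigma$ is therefore at most $(b-a)/2$. Integrating over $\xi$, we see that each zero contributes at least $(b-a)^2\sigma/64$ to the squared error. Hence $\|\bar u-u_\sigma\|_U^2\ge c\,\sigma\log^2n$, and the proof of (i) is complete.

**Example 5.3.** We now move a switching point through the interval. The exponent $\frac32$ is familiar from the widths of families of ramp functions, compare [13]. Here such a family is realized by optimal controls. Let $0<A\le1/\nu$ and

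$$
f_\theta(s)=a+A(\theta-e^{-\pi^2s}),\qquad\theta\in\Theta=[e^{-2\pi^2T/3},e^{-\pi^2T/3}].
$$

Denote the control given by (5.1) by $\bar u_\theta$. We have $f_\theta(0)<a$, and $\bar u_\theta=a$ on $(0,T/3)$.

The residual $z=-\nu(a+A\theta+A\cos\pi x)$ is bounded in $H^2(0,1)$. For $l\ge1$, the coefficients of $S\bar u_\theta$ are $\varphi_l(1)a/\lambda_l+O(e^{-\lambda_lT/3})$. The leading terms are the coefficients of $ax^2/2$. Hence $\|y_d\|_r+\|y_d\|_{H^2}\le c$.

Put $N=n+1$. Divide $\Theta$ by equidistant points $\theta_0<\dots<\theta_{8N}$ with spacing $\delta\asymp\sigma$. Let $P$ be the smallest number in $\{2,6,10,\dots\}$ with $P\delta\ge\nu(b-a)$, and choose $A=(b-a)/(P\delta)$. Then

$$
\frac c{\nu+\sigma}\le A\le\frac1\nu .
$$

In the variable $\xi=e^{-\pi^2s}$, the second differences with respect to $\theta$ are

$$
\psi_j=\bar u_{\theta_{j+1}}-2\bar u_{\theta_j}+\bar u_{\theta_{j-1}}=A\big[(\delta-|\xi-\theta_j|)_+-(\delta-|\xi-\theta_j+P\delta|)_+\big].
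$$

The $2N$ functions with $j=1,5,\dots,8N-3$ have essentially disjoint supports. They satisfy $\|\psi_j\|_U\ge cA\delta^{3/2}$.

Let $\dim W\le N$, and normalize these $2N$ orthogonal functions. The squared norms of their projections onto $W$ sum to at most $N$. So for some $j$, the distance of $\psi_j$ from $W$ is at least $\|\psi_j\|_U/\sqrt2$. One of the three controls in $\psi_j$ then has distance at least $cA\delta^{3/2}$ from $W$. This proves (ii).

**Example 5.4.** For (iii) we use the same family with $A=\min\{b-a,1/\nu\}$. Then $\bar u_\theta=\max\{a,f_\theta\}$ has exactly one kink. We consider the gap between the optimal values,

$$
V(y_d)=\min_{C_\sigma}J-\min_CJ .
$$

Each optimal value is a convex function of $y_d$. Freezing the optimal control gives a quadratic majorant that touches this function at the given point. Hence both values are differentiable, and

$$
\nabla V(y_d)=\bar y(T,\cdot)-y_\sigma(T,\cdot).
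$$

We also use the identity

$$
J(u)-J(\bar u)=(\bar p+\nu\bar u,u-\bar u)_U+\tfrac\nu2\|u-\bar u\|_U^2+\tfrac12\|S(u-\bar u)\|_Y^2. \tag{5.3}
$$

For large $n$, some grid interval lies in $[T/3,2T/3]$, and its length is $\asymp\sigma$. Choose $\theta'$ so that the kink is at an endpoint of this interval. Choose $\theta''$ so that the kink is at its midpoint.

For $\theta'$, we insert the nodal interpolant of $\bar u$ in (5.3). The first term vanishes, and the interpolation error is $O(\sigma^2)$. Thus $V\le c\sigma^4$.

For $\theta''$, we insert $u_\sigma$. The first term is nonnegative, and (5.2) gives $V\ge c_\nu\sigma^3$.

The two targets differ by at most $c\sigma$ in $Y$. By the mean value theorem, for large $n$ some target on the segment between them satisfies $\|\nabla V(y_d)\|_Y\ge c_\nu\sigma^2$. This target also satisfies $(\mathrm A_r)$. This proves (iii) and completes the proof of Theorem 2.5. ∎
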